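# Non-studentized permutation tests of marginal homogeneity and powers of two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal homogeneity of a panel with $T$ periods can be tested by permuting each unit's observations over time. With a non-studentized Cramér–von Mises statistic and all $T!$ permutations, the test is known to be asymptotically valid for $T=2$ and to fail for longer panels. We ask whether another statistic, or another set of permutations, can repair it without studentization. We allow any norm of the contrasts between empirical distribution functions, and any distribution over time permutations that sends each period to a uniformly distributed one. At any fixed level $\alpha\le5\%$, this class contains an asymptotically valid test if and only if $T$ is a power of two. The permutations are then essentially unique: they are the translations of $\mathbb F_2^r$, where $T=2^r$. Paired with the largest Walsh contrast, they give a test that is consistent, asymptotically valid at every level without any rank condition, and valid in finite samples under time exchangeability. Asymptotic exactness and quadratic statistics are both possible only when $T=2$.

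*Keywords and phrases*: Marginal homogeneity, panel data, permutation tests, studentization, Walsh functions, Gaussian inequalities.

*JEL classification*: C12, C23.

## 1 Introduction

We observe a panel $\{\{X_{i,t}\}_{t=1}^T\}_{i=1}^n$ whose units are i.i.d. and whose serial dependence is unrestricted. Writing $F_t$ for the cumulative distribution function (CDF) of $X_{i,t}$, we wish to test *marginal homogeneity*,
$$H_0:\ F_1=F_2=\dots=F_T. \tag{1.1}$$

Bugni, Bunting and Ren (2024), henceforth BBR, obtain critical values for this problem by permuting the periods within each unit. Their non-studentized Cramér–von Mises (CvM) test is asymptotically valid when $T=2$, and they show by example that it can over-reject when $T>2$. Studentization restores validity, provided that a covariance matrix is nonsingular. That condition fails in their empirical application.

It is tempting to conclude that studentization, or a substitute for it, is needed as soon as $T>2$. However, the counterexample concerns one statistic and one set of permutations, and the researcher is free to change both. This paper asks: *for which $T$ does some non-studentized time-permutation test remain valid?* Two examples show what the answer looks like.

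**Example 1** (Four periods). Let $\hat F_t$ denote the empirical CDFs, and take the largest of the CvM norms of
$$\hat F_1-\hat F_2+\hat F_3-\hat F_4,\qquad \hat F_1+\hat F_2-\hat F_3-\hat F_4,\qquad \hat F_1-\hat F_2-\hat F_3+\hat F_4 .$$
Permute each unit using only the identity, $(12)(34)$, $(13)(24)$ and $(14)(23)$. We show that this test is asymptotically valid under any serial dependence. In particular, it covers BBR's post-2000 sample, which has four periods and a singular covariance matrix.

**Example 2** (Six periods). When $T=6$, one might try all $720$ permutations, the six cyclic shifts, or the rows of a Latin square, combined with a CvM, Kolmogorov–Smirnov (KS) or other norm. We show that each of these combinations over-rejects at the 5% level under some null distribution. The same happens when $T=3$, $5$ or $7$, but a valid test exists again when $T=8$.

Our main result is that, at any fixed level $\alpha\le0.05$, a valid test of this kind exists exactly when $T$ is a power of two. We also identify all the permutation schemes that work. When $T>2$, every valid norm must be a maximum on each pair of Walsh contrasts, so no quadratic statistic is valid and no valid test is asymptotically exact. Without convexity of the statistic, the impossibility persists at all sufficiently small levels. Finally, if all $T!$ permutations are used and $T$ is large, no norm can bring the size below 10%, however small the nominal level.

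The study of randomization tests without the invariance that makes them exact goes back to Romano (1990), who showed that sign changes, and two-sample permutations with equal sample sizes, can be valid for means without studentization. Most later work keeps the transformations and modifies the statistic, by studentizing it (Janssen, 1997; Chung and Romano, 2013; Konietschke and Pauly, 2014; Friedrich, Brunner and Pauly, 2017; Wu and Ding, 2021) or by prepivoting it (Fogarty, 2021). Spector, Barber and Candès (2025) avoid both for certain quadratic statistics in panel regressions. Sudijono, Dobriban and Tchetgen Tchetgen (2026) prove finite-sample validity of non-studentized tests in balanced two-arm experiments with binary outcomes. Dutz and Zhang (2025) determine which hypotheses admit finite-sample randomization tests. Our impossibility result concerns the weaker requirement of pointwise asymptotic validity, and it holds simultaneously over statistics and permutation schemes.

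In other related work, restricted or non-uniform permutations have been used to isolate factorial effects (Salmaso, 2003), to gain power (Koning and Hemerik, 2024), and to relax the group structure (Ramdas, Barber, Candès and Tibshirani, 2023). Those papers assume invariance under the null, whereas we choose the permutations to survive its failure. Tests of (1.1) that do not rely on permutations include Quessy and Éthier (2012) and Ditzhaus and Gaigall (2022). Our positive result uses the idea of Šidák (1967) that independence is least favorable for a maximum, in the general form proved by Royen (2014). To our knowledge, the role of powers of two has not been noticed before.

Section 2 defines the class of tests and finds their limiting rejection probabilities. Section 3 gives the main results, Section 4 treats consistency, and Section 5 concludes. Proofs are in the appendix.

## 2 The hypothesis testing problem

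Throughout, $T\ge2$ is fixed and $n\to\infty$.

**Assumption 1.** The vectors $(X_{i,1},\dots,X_{i,T})$, $i=1,\dots,n$, are i.i.d.

### 2.1 Test statistics

As in BBR, the CDFs are compared at fixed points $u_1<\dots<u_K$, with $u_0=-\infty$. Let $p_k=T^{-1}\sum_t[F_t(u_k)-F_t(u_{k-1})]$, and let $\hat p_k$ be its sample analog. Let $J=I-\mathbf 1\mathbf 1'/T$ be the projection onto the space of contrasts $V=\{v\in\mathbb R^T:\mathbf 1'v=0\}$. Define $\hat Z=(\hat Z_1,\dots,\hat Z_K)\in V^K$ by
$$\hat Z_k=\frac{\omega(\hat p_k)}{\sqrt n}\sum_{i=1}^nY_{i,k},\qquad Y_{i,k}=J\,\big(1\{X_{i,t}\le u_k\}\big)_{t=1}^T .$$
The weight $\omega:[0,1]\to[0,\infty)$ is continuous, and positive on $(0,1]$. A *non-studentized statistic* is $S_n=s(\hat Z)$, where $s$ is a fixed function satisfying the next condition.

**Assumption 2.** $s:V^K\to[0,\infty)$ is continuous, $s(\lambda z)=\lambda s(z)$ for $\lambda\ge0$, and $s(z)>0$ for $z\neq0$.

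The leading case is that $s$ is a norm. Increasing transformations do not affect a permutation test, so norms with $\omega(p)=\sqrt p$ cover BBR's statistic, which uses consecutive differences, and the analogous statistic based on deviations from the pooled CDF. Norms with $\omega=1$ cover KS statistics.

### 2.2 Permutation schemes

A *scheme* is a distribution $\nu$ on the permutations of the $T$ periods. Draw $\pi_1,\dots,\pi_n$ i.i.d. from $\nu$, independently of the data, and compute $\hat Z^\pi$ from $\{X_{i,\pi_i(t)}\}$. Let $c_n(1-\alpha)$ be the $(1-\alpha)$-quantile of $s(\hat Z^\pi)$ given the data. The test is
$$\phi_n(\alpha)=1\{S_n>c_n(1-\alpha)\}. \tag{2.1}$$
It is *asymptotically valid* if $\limsup_nE_P[\phi_n(\alpha)]\le\alpha$ for every $P$ satisfying $H_0$.

**Assumption 3.** The scheme is *balanced*: under $\nu$, $\pi(t)$ is uniformly distributed for each $t$.

Balance centers the permutation distribution of $\hat Z^\pi$ at zero. It holds for the uniform distribution on the rows of a Latin square, and for the uniform distribution on any transitive group. For groups it is no restriction, because intransitive groups give inconsistent tests (Theorem 4.1).

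### 2.3 Asymptotic distribution under the null hypothesis

Let $Z_i=(\omega(p_k)Y_{i,k})_{k=1}^K$ and $\Omega=E[Z_iZ_i']$. Let $R_\pi$ be the matrix with $(R_\pi v)_t=v_{\pi(t)}$, acting on each of the $K$ components of $V^K$, and set
$$\mathcal A_\nu\Omega=E_\nu[R_\pi\Omega R_\pi'] .$$
We write $\xi_\Omega$ for a $N(0,\Omega)$ vector, and $q(\Omega)$ for the $(1-\alpha)$-quantile of $s(\xi_\Omega)$.

**Theorem 2.1.** Under Assumptions 1–3 and $H_0$, for any $\alpha\in(0,1)$,
$$\lim_{n\to\infty}E_P[\phi_n(\alpha)]=\rho_\alpha(\Omega)\equiv P\big(s(\xi_\Omega)>q(\mathcal A_\nu\Omega)\big).$$
Moreover, $\rho_\alpha(\Omega)\le\alpha$ if and only if $q(\Omega)\le q(\mathcal A_\nu\Omega)$.

This is a routine extension of BBR's Theorem A.1, which treats the uniform scheme. We call the test *asymptotically exact* if, under $H_0$, $\rho_\alpha(\Omega)=\alpha$ whenever $\Omega\ne0$.

## 3 Permutation schemes and validity of inference

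### 3.1 The Walsh test

Suppose $T=2^r$, and label the periods by the elements of $\mathbb F_2^r$, that is, by binary strings added modulo two. We call $\nu$ *dyadic* if, for some such labeling,
$$\pi(t)=Lt+g,$$
where $L$ is a fixed invertible matrix over $\mathbb F_2$ and $g$ is uniform on $\mathbb F_2^r$. The basic case is $L=I$, which is the group of translations. Dyadic schemes are balanced.

The *Walsh contrasts* $\chi_a(t)=(-1)^{a\cdot t}$, $a\ne0$, form an orthogonal basis of $V$. Given any norm $\|\cdot\|$ on $\mathbb R^K$, define
$$s^W(z)=\max_{a\neq0}\big\|(\chi_a'z_1,\dots,\chi_a'z_K)\big\|. \tag{3.1}$$
The *Walsh test* is (2.1) with $s=s^W$ and a dyadic scheme. Example 1 is the case $T=4$. For $T=2$, the Euclidean norm and $\omega(p)=\sqrt p$, it is BBR's non-studentized test.

**Theorem 3.1.** Let Assumption 1 hold, let $T=2^r$ and $\alpha\in(0,1)$, and consider the Walsh test.

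(a) Under $H_0$, $\lim_nE_P[\phi_n(\alpha)]\le\alpha$. If $\Omega\neq0$, the limit is at least $1-(1-\alpha)^{1/(T-1)}$, and it equals $\alpha$ when the vectors $(\chi_a'Z_{i,k})_{k=1}^K$, $a\neq0$, are mutually uncorrelated.

(b) If the distribution of $(X_{i,t})_{t=1}^T$ is invariant under translations, in particular if it is time exchangeable, then $E_P[\phi_n(\alpha)]\le\alpha$ for every $n$.

The reason is that a translation changes only the sign of each Walsh contrast. The permutation distribution therefore preserves the covariance matrix of each contrast, as it does when $T=2$. It also erases the correlations between different contrasts, but for a maximum this can only raise the critical value.

### 3.2 Necessity

Our main result is that no other scheme works.

**Theorem 3.2.** Let Assumptions 1 and 3 hold, and fix $K\ge1$ and $\alpha\in(0,0.05]$. There is a norm $s$ for which (2.1) is asymptotically valid at level $\alpha$ if and only if $\nu$ is dyadic. In particular, such a test exists if and only if $T$ is a power of two.

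Validity is required at just one level, and the norm may be tailored to that level. The proof has an algebraic part and a geometric part. If $\nu$ is not dyadic, there is a subspace of contrasts on which the permutations act without fixing any line. On that subspace, we find perturbations of $\Omega$ that leave the critical value unchanged. Their second-order effects on the acceptance probability add up to the second-order effect of rescaling $\Omega$. Two inequalities of Gaussian geometry show that this last effect is negative for every symmetric convex acceptance region of probability at least 0.95.

The next result describes the valid statistics. Let $s_k$ denote the restriction of $s$ to the $k$th component of $V^K$.

**Theorem 3.3.** Under the conditions of Theorem 3.2, let $T>2$ and let $s$ be a norm for which (2.1) is asymptotically valid. Label the periods so that $\nu$ has its dyadic form.

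(a) For every $k$, all distinct nonzero $a,b\in\mathbb F_2^r$, and all $x,y\in\mathbb R$,
$$s_k(x\chi_a+y\chi_b)=\max\{|x|\,s_k(\chi_a),\ |y|\,s_k(\chi_b)\}.$$
In particular, $s^2$ is not a quadratic form.

(b) The test is not asymptotically exact.

Thus the maximum in (3.1) and the conservativeness in Theorem 3.1 are unavoidable. The failure of BBR's statistic for $T>2$ is shared by every positive definite quadratic statistic under every balanced scheme.

**Remark 3.1** (On the counterexamples). The null distributions in our proofs are binary panels. Their covariance matrices can be made nonsingular. To do so, mix in a small amount of a distribution that is i.i.d. over time and charges all $K+1$ intervals defined by the grid. Since $\rho_\alpha$ is continuous at every $\Omega\ne0$, over-rejection persists. ∎

**Remark 3.2** (On the level). The proof of Theorem 3.2 uses only $\Phi^{-1}(1-\alpha)\,\Phi^{-1}(1-\alpha/2)>3$ and $\alpha<1/2$. This does not cover $\alpha=0.10$, and we do not know the sharp threshold. Some bound on $\alpha$ is needed, as a standard two-dimensional computation shows (see Bock, Diaconis, Huffer and Perlman, 1987).

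Take $T=3$, $K=1$, all six permutations and the Euclidean norm. Scale $\Omega$ so that its eigenvalues on $V$ satisfy $\lambda_1+\lambda_2=2$. Then $\rho_\alpha(\Omega)=E[\alpha^{1/v}]$, where $v=\lambda_1\cos^2\theta+\lambda_2\sin^2\theta$ and $\theta$ is a uniform angle, so $E[v]=1$. If $l=\log(1/\alpha)\le1$, then $\alpha^{1/v}\le\alpha v^l\le\alpha(1+l(v-1))$. This test is therefore valid for $\alpha\ge1/e$. ∎

**Remark 3.3** (Unit-specific schemes). Suppose unit $i$ uses its own balanced scheme $\nu_{n,i}$. Along a subsequence, $n^{-1}\sum_i\nu_{n,i}$ converges to a balanced $\nu$. Theorem 2.1 holds along that subsequence, with Chebyshev's inequality replacing the strong law for the conditional covariance. Hence unit-specific schemes do not help when $T$ is not a power of two. ∎

### 3.3 The extent of the over-rejection

Theorem 3.2 does not say how large the distortion is. The next result gives two lower bounds, the first of which does not require convexity.

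**Theorem 3.4.** Let Assumptions 1–3 hold.

(a) If $\nu$ is not dyadic, there are a null distribution and a constant $\kappa<1$ such that $\rho_\alpha(\Omega)=\alpha^{\kappa+o(1)}$ as $\alpha\to0$. In particular, $\rho_\alpha(\Omega)/\alpha\to\infty$.

(b) Let $\nu$ be uniform on all $T!$ permutations, and fix $\alpha\in(0,1)$. Then
$$\liminf_{T\to\infty}\ \inf_{s\text{ a norm}}\ \sup_{P\in H_0}\ \lim_{n\to\infty}E_P[\phi_n(\alpha)]\ \ge\ 2\big(1-\Phi(D)\big)\approx0.106,$$
where $D=\int_{\mathbb R}\sqrt{\Phi(x)(1-\Phi(x))}\,dx\approx1.615$.

## 4 Power analysis

The validity of the Walsh test would be of little use if its $T$ permutations were too few to detect departures from $H_0$. The relevant alternatives are those visible on the grid,
$$\bar H_1:\ F_t(u_k)\ne F_{t'}(u_k)\ \text{ for some }t,t',k .$$

**Theorem 4.1.** Let Assumptions 1 and 2 hold, and let $\alpha\in(0,1)$.

(a) If $\nu$ is balanced, then $E_P[\phi_n(\alpha)]\to1$ for every $P$ in $\bar H_1$.

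(b) If $\nu$ is uniform on an intransitive group, then $E_P[\phi_n(\alpha)]=0$ for all $n$, for some $P$ in $\bar H_1$.

Combining Theorems 3.2 and 4.1 settles the question for groups. At the 5% level, a group of time permutations supports a valid and consistent norm-based test if and only if it is the translation group of $\mathbb F_2^r$ for some labeling of the periods.

## 5 Conclusions

For norm statistics and balanced schemes at levels up to 5%, panels fall into three classes. With two periods, a non-studentized permutation test can be asymptotically exact. With $4,8,16,\dots$ periods, it can be valid but not exact, and it must use dyadic permutations. With any other number of periods, it cannot be valid.

These results concern a single permutation test based on the empirical CDFs, with permutations drawn independently across units. For general $T$, one can still studentize, use the bootstrap, or combine tests on subsets of the periods by Bonferroni's inequality. Whether Theorem 3.2 extends to the 10% level, or to permutations that are dependent across units, remains open.

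## Appendix A: Proofs

We write $\varphi$ and $\gamma$ for the standard normal density and measure in any dimension, $|\cdot|$ for the Euclidean norm, and $z_p=\Phi^{-1}(p)$. We use three published inequalities.

- **Correlation** (Royen, 2014). If $\xi$ is a centered Gaussian vector and $A,B$ are closed, convex and symmetric about the origin, then $P(\xi\in A\cap B)\ge P(\xi\in A)P(\xi\in B)$.
- **Ehrhard (1983).** For convex bodies $A,B$ and $\lambda\in[0,1]$,
$$\Phi^{-1}(\gamma(\lambda A+(1-\lambda)B))\ge\lambda\Phi^{-1}(\gamma(A))+(1-\lambda)\Phi^{-1}(\gamma(B)).$$
- **Isoperimetry** (Sudakov and Tsirelson, 1974; Borell, 1975). If $A_\varepsilon$ is the $\varepsilon$-neighborhood of a Borel set $A$, then $\Phi^{-1}(\gamma(A_\varepsilon))\ge\Phi^{-1}(\gamma(A))+\varepsilon$.

For $\Omega\ne0$, polar coordinates on the range of $\Omega$ express $s(\xi_\Omega)$ as a chi variable times an independent positive variable. Its CDF is therefore continuous and strictly increasing on $[0,\infty)$. It follows that $q$ is continuous, with $q(0)=0$.

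**Binary panels.** Let $\eta$ be a random vector in $\{-1,1\}^T$ with the same distribution as $-\eta$. Fix $k$ and put $u_{K+1}=u_K+1$. Set $X_{i,t}=u_k$ if $\eta_t=1$, and $X_{i,t}=u_{k+1}$ otherwise. Then $H_0$ holds, the $k$th component of $Z_i$ is $\omega(1/2)J\eta/2$, and the other components vanish. Up to a scale factor, which does not affect $\rho_\alpha$, these panels generate every matrix in the convex cone
$$\mathcal C=\Big\{\sum_{e\in\{-1,1\}^T}\lambda_e\,Jee'J:\ \lambda_e\ge0\Big\}.$$
This cone is closed and invariant under $\Omega\mapsto R_\pi\Omega R_\pi'$. In the proofs of Theorems 3.2–3.4 and in the lemmas, we work on $V$ and write $s$ for $s_k$. By Theorem 2.1, validity implies
$$q(\Omega)\le q(\mathcal A_\nu\Omega)\quad\text{for all }\Omega\in\mathcal C, \tag{A.1}$$
and exactness implies equality in (A.1).

For a group $G$ of permutation matrices, $\mathcal A_G$ corresponds to the uniform scheme on $G$. It is the orthogonal projection, for the trace inner product, onto the $G$-invariant matrices. Lemmas A.1–A.6 appear after the proofs of the theorems.

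**Proof of Theorem 2.1.** Suppose $\Omega=0$. For each $k$, either $Y_{i,k}=0$ a.s., or $\omega(p_k)=0$ and $\hat p_k=p_k=0$ a.s. Thus $\hat Z=0$ a.s. and the test never rejects, which agrees with both claims.

Now suppose $\Omega\neq0$. Then $\mathcal A_\nu\Omega\ne0$, as it has the same trace. Under $H_0$ we have $E[Y_{i,k}]=0$, so $\hat Z\to_d\xi_\Omega$. Since $\hat p_k$ is unaffected by time permutations,
$$\hat Z_k^\pi=\omega(\hat p_k)\,n^{-1/2}\sum_iR_{\pi_i}Y_{i,k}.$$
Given the data, the summands are independent and bounded. They have mean zero because $E_\nu[R_\pi]=\mathbf 1\mathbf 1'/T$. By the strong law, the conditional covariance of $\hat Z^\pi$ tends to $\mathcal A_\nu\Omega$ a.s. Lindeberg's theorem then gives $c_n(1-\alpha)\to q(\mathcal A_\nu\Omega)$ a.s. Both claims follow because the CDF of $s(\xi_\Omega)$ is continuous and strictly increasing. ∎

**Proof of Theorem 3.1.** For $\pi(t)=Lt+g$ and $b=(L^{-1})'a$, we have $\chi_a'R_\pi v=\chi_b(g)\chi_b'v$. The map $a\mapsto b$ permutes the nonzero labels, so $s^W(\hat Z^\pi)$ does not depend on $L$. We may thus take $L=I$.

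*Part (a).* The case $\Omega=0$ is covered by Theorem 2.1. Let $\Omega\ne0$, and let $W_a\in\mathbb R^K$ collect the contrasts $\chi_a$ of the $K$ components of $\xi_\Omega$. Replacing $\Omega$ by $\mathcal A_\nu\Omega$ multiplies $\mathrm{Cov}(W_a,W_b)$ by $E[\chi_a(g)\chi_b(g)]=1\{a=b\}$. Hence $c=q(\mathcal A_\nu\Omega)$ satisfies
$$\prod_{a\ne0}P(\|W_a\|\le c)=1-\alpha .$$
Applying the correlation inequality repeatedly,
$$1-\alpha\ \le\ P\Big(\max_{a\neq0}\|W_a\|\le c\Big)\ \le\ \min_{a\ne0}P(\|W_a\|\le c)\ \le\ (1-\alpha)^{1/(T-1)} .$$
The first inequality is an equality when the $W_a$ are uncorrelated.

*Part (b).* The distribution of the sample is invariant under the group of unit-specific translations. The claim follows from Lehmann and Romano (2022, Theorem 17.2.1), since (2.1) rejects no more often than the randomized test considered there. ∎

**Proof of Theorem 3.2.** Sufficiency is Theorem 3.1. For necessity, suppose that a norm $s$ gives a valid test and that $\nu$ is not dyadic.

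By (A.1) and Lemma A.1, there is a transitive group $G$, which is not a translation group, such that $q(\Omega)\le q(\mathcal A_G\Omega)$ on $\mathcal C$. Lemma A.4 provides a nonzero invariant subspace $U\subseteq V$ that contains no invariant line and whose orthogonal projection $P_U$ lies in $\mathcal C$. Lemma A.5 provides symmetric matrices $\Delta_j$ on $U$ with
$$\mathcal A_G\Delta_j=0,\qquad\sum_j(v'\Delta_jv)^2=|v|^4\quad\text{for all }v\in U .$$
Substituting $\nabla$ for $v$ in this polynomial identity gives $\sum_j(\nabla'\Delta_j\nabla)^2=(\nabla'\nabla)^2$.

The set $C=\{x\in U:s(x)\le q(P_U)\}$ is a symmetric convex body in $U$ with $\gamma(C)=1-\alpha$. Apply Lemma A.3 with $\Omega_0=P_U$ to each $\Delta_j$, and sum over $j$. This yields
$$\int_C(\nabla'\nabla)^2\varphi\ \ge\ 0,$$
which contradicts Lemma A.6. ∎

**Proof of Theorem 3.3.** By Theorem 3.2 and Lemma A.1, $q(\Omega)\le q(\mathcal A_G\Omega)$ on $\mathcal C$, where $G$ is the translation group.

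*Part (a).* We proceed in three steps.

*Step 1: Two necessary conditions.* Put $e_a=\chi_a/s(\chi_a)$ and $e_b=\chi_b/s(\chi_b)$. The set $B=\{(x,y):s(xe_a+ye_b)\le1\}$ can be written as
$$B=\{(x,y):\ |y|\le\bar y,\ -h(-y)\le x\le h(y)\},$$
where $h$ is bounded and concave, and $h(0)=1$. We must show that $B=[-1,1]^2$.

For $\varepsilon>0$, the matrix $\Omega_0=e_ae_a'+\varepsilon^2e_be_b'$ is invariant and lies in $\mathcal C$. The matrix $\Delta=e_ae_b'+e_be_a'$ satisfies $\mathcal A_G\Delta=0$. In the coordinates $(x,y)$, we have $\nabla'\Delta\nabla=2\partial_x\partial_y$, and the density of $\xi_{\Omega_0}$ is $\varphi(x)\varphi(y/\varepsilon)/\varepsilon$.

Let $c=q(\Omega_0)$ and $\tau=\varepsilon/c$. As $\varepsilon\to0$, we have $c\to z\equiv z_{1-\alpha/2}>1$ and $\tau\to0$. After integrating over $x$, the conclusions of Lemma A.3 become
$$E\big[\zeta\,\varphi(ch(\tau\zeta))\,1\{\tau|\zeta|\le\bar y\}\big]=0,\qquad E\big[(\zeta^2-1)\,m(\tau|\zeta|)\big]\ge0, \tag{A.2}$$
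where $\zeta\sim N(0,1)$ and $m(y)=[\varphi'(ch(y))+\varphi'(ch(-y))]1\{y\le\bar y\}$.

*Step 2: $h$ is maximal at zero.* In the first part of (A.2), we may subtract $\varphi(c)$ from $\varphi(ch(\tau\zeta))$ by symmetry. Divide by $\tau$ and let $\varepsilon\to0$. Since $|h(y)-1|$ is bounded by a multiple of $|y|$, dominated convergence gives $h'(0+)+h'(0-)=0$. By concavity, $h'(0+)\le0\le h'(0-)$. So $h(y)$ and $h(-y)$ are both nonincreasing in $y\ge0$.

*Step 3: $h$ is constant.* Suppose that $h(y)+h(-y)<2$ for some $y\in(0,\bar y)$. This sum is concave, and it is continuous on $[0,\bar y)$. It is therefore strictly decreasing beyond the last point at which it equals 2. Choose $0<y_0<y_1<y_2<\bar y$ just beyond that point, so that $zh(\pm y_2)>1$.

Let $\psi=m(0)-m$, and recall that $\varphi'$ is strictly increasing on $(1,\infty)$. For small $\varepsilon$, the function $\psi$ is continuous and nondecreasing on $[0,y_2]$, and $\psi(y_1)-\psi(y_0)\ge\beta$ for some $\beta>0$ that does not depend on $\varepsilon$. Any two values of $\psi$ differ by at most 1, because $|\varphi'|<1/4$.

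Now use the identity $E[(\zeta^2-1)1\{|\zeta|>x\}]=2x\varphi(x)$, whose right side decreases for $x>1$. For $\tau<y_0$,
$$E[(\zeta^2-1)\psi(\tau|\zeta|)]\ \ge\int_0^{y_2}\frac{2y}{\tau}\varphi\Big(\frac y\tau\Big)d\psi(y)-\frac{2y_2}{\tau}\varphi\Big(\frac{y_2}{\tau}\Big)\ \ge\ \frac{2\beta y_1}{\tau}\varphi\Big(\frac{y_1}{\tau}\Big)-\frac{2y_2}{\tau}\varphi\Big(\frac{y_2}{\tau}\Big).$$
The last expression is positive for small $\tau$. As $E[\zeta^2-1]=0$, this contradicts the second part of (A.2). Hence $h=1$ on $(-\bar y,\bar y)$ and $B$ is a rectangle. Finally, $s(e_b)=1$ gives $\bar y=1$.

*Part (b).* If the test were exact, Lemmas A.1 and A.3 would hold with equality. Taking $\varepsilon=1$ above, we would have $\int_{[-c,c]^2}\partial_x^2\partial_y^2\varphi=0$. But this integral equals $4\varphi'(c)^2>0$. ∎

**Proof of Theorem 3.4.** *Part (a).* The function $\sigma(\Omega)=\max_{|y|\le1}s(\Omega^{1/2}y)$ is continuous. For $\Omega\ne0$, polar coordinates give
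$$\log P(s(\xi_\Omega)>x)\sim-\frac{x^2}{2\sigma(\Omega)^2}\quad\text{as }x\to\infty .$$
Consequently, $\log\rho_\alpha(\Omega)/\log\alpha\to\sigma(\mathcal A_\nu\Omega)^2/\sigma(\Omega)^2$ as $\alpha\to0$.

If the claim fails, then $\sigma(\Omega)\le\sigma(\mathcal A_\nu\Omega)$ on $\mathcal C$. By Lemma A.1, the same holds with $\mathcal A_G$, where $G$ is transitive and is not a translation group. Take $U$ from Lemma A.4, and let $\Omega_\delta=P_U+\delta J$ for $\delta>0$. With inverses taken on $V$, choose $z\in V$ such that $z'\Omega_\delta^{-1}z=1$ and $s(z)=\sigma(\Omega_\delta)$. Put
$$v=\Omega_\delta^{-1}z,\qquad\Delta=vv'-\mathcal A_G(vv').$$
By Lemma A.2, $\Omega_\delta+\theta\Delta\in\mathcal C$ for small $|\theta|$. Therefore
$$\frac{s(z)}{\sqrt{z'(\Omega_\delta+\theta\Delta)^{-1}z}}\ \le\ \sigma(\Omega_\delta+\theta\Delta)\ \le\ \sigma(\Omega_\delta)=s(z).$$
So $z'(\Omega_\delta+\theta\Delta)^{-1}z$ has a local minimum at $\theta=0$, and differentiating gives $0=v'\Delta v=\mathrm{tr}(\Delta^2)$.

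Thus $vv'$ is invariant and $v$ spans an invariant line. By Lemma A.4, $v\perp U$. It follows that $z=\delta v$ and $|z|^2=\delta$. Hence $\sigma(\Omega_\delta)\to0$ as $\delta\to0$, contradicting $\sigma(P_U)>0$.

*Part (b).* For each nonempty proper subset $A$ of the periods, let $v_A=J1_A/|J1_A|$. Let $\Lambda=\max_As(v_A)$, attained at $A^*$. The matrix $\Omega=v_{A^*}v_{A^*}'$ lies in $\mathcal C$, and $\mathcal A_\nu\Omega=J/(T-1)$.

Let $\zeta\sim N(0,I_T)$ have order statistics $\zeta_{(j)}$ and empirical CDF $\Phi_T$. Let $A_j$ index its $T-j$ largest coordinates. Then
$$J\zeta=\sum_{j<T}(\zeta_{(j+1)}-\zeta_{(j)})J1_{A_j},\qquad|J1_{A_j}|^2=\frac{j(T-j)}T .$$
By the triangle inequality,
$$s(J\zeta)\le\Lambda\sqrt T\,D_T,\qquad D_T\equiv\int\sqrt{\Phi_T(1-\Phi_T)}\,dx .$$
If $d_T$ is the $(1-\alpha)$-quantile of $D_T$, then $q(\mathcal A_\nu\Omega)\le\Lambda\sqrt{T/(T-1)}\,d_T$. Since $s(\xi_\Omega)$ is distributed as $\Lambda|\zeta_1|$,
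$$\rho_\alpha(\Omega)\ge P\big(|\zeta_1|>\sqrt{T/(T-1)}\,d_T\big),$$
and this bound does not depend on $s$.

Finally, $E\big|\sqrt{\Phi_T(1-\Phi_T)}-\sqrt{\Phi(1-\Phi)}\big|$ tends to zero pointwise. By Jensen's inequality, it is at most the integrable function $2\sqrt{\Phi(1-\Phi)}$. So $E|D_T-D|\to0$ and $d_T\to D$. ∎

**Proof of Theorem 4.1.** *Part (a).* By balance, the conditional mean of $|\hat Z^\pi|^2$ is at most $KT\max\omega^2$. Markov's inequality then bounds $c_n(1-\alpha)$ by a constant. Let $k$ be the first index at which the $F_t(u_k)$ are not all equal. Then $p_k>0$ and $E[Y_{i,k}]\neq0$, so $S_n\to\infty$ a.s.

*Part (b).* Set $X_{i,t}=u_1$ on one orbit of the group, and $X_{i,t}=u_1+1$ elsewhere. Every permuted sample equals the original sample, so the test never rejects. ∎

**Lemma A.1.** For each balanced $\nu$, there is a transitive group $G$ with the following properties.

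(a) If $f$ is continuous and $f(\Omega)\le f(\mathcal A_\nu\Omega)$ on $\mathcal C$, then $f(\Omega)\le f(\mathcal A_G\Omega)$ on $\mathcal C$. The same is true with equalities.

(b) $G$ is the translation group for a labeling of the periods by $\mathbb F_2^r$ if and only if $\nu$ is dyadic for that labeling.

*Proof.* Regard $\nu$ as a distribution on permutation matrices, with support $\mathcal S$. Let $N=T!$, and let $G$ be the group generated by the product set $\mathcal S^N$. This set contains the identity, so the random walk on $G$ with step distribution $\nu^{*N}$ is irreducible and aperiodic. Hence $\nu^{*jN}$ converges to the uniform distribution on $G$, and $\mathcal S^{jN}=G$ for large $j$. Convolutions of balanced schemes are balanced, so $G$ is transitive.

For (a), iterate the hypothesis to get $f(\Omega)\le f(\mathcal A_\nu^{jN}\Omega)$, and let $j\to\infty$.

For (b), suppose first that $\nu$ is dyadic. Since $L^N=I$, the distribution $\nu^{*N}$ is uniform on the translations.

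Conversely, the cardinality of $\mathcal S^l$ is nondecreasing in $l$ and equals $|G|$ infinitely often. So $\mathcal SG=\mathcal S^{jN+1}=G\mathcal S$ has $|G|$ elements for large $j$. For any $R\in\mathcal S$, it follows that $RG=\mathcal SG=GR$. Thus $\mathcal S$ lies in a single coset of $G$ and normalizes $G$. A permutation that normalizes the translations of $\mathbb F_2^r$ is affine. If $G$ is the translation group, $\mathcal S$ therefore consists of maps $t\mapsto Lt+g$ with a common $L$. By balance, $g=\pi(0)$ is uniform. ∎

**Lemma A.2.** Let $\Omega_0\in\mathcal C$ and $\delta>0$, and let $\Delta=J\Delta J$ be symmetric. Then $\Omega_0+\delta J+\theta\Delta\in\mathcal C$ for all small $|\theta|$.

*Proof.* The matrix $M_{tt'}=\Delta_{tt'}-(\Delta_{tt}+\Delta_{t't'})/2$ has zero diagonal and satisfies $JMJ=\Delta$. For small $|\theta|$, the numbers
$$\lambda_e=2^{-T}\Big(\delta+\theta\sum_{t<t'}M_{tt'}e_te_{t'}\Big),\qquad e\in\{-1,1\}^T,$$
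are nonnegative, and $\sum_e\lambda_eee'=\delta I+\theta M$. Multiply by $J$ on both sides and add $\Omega_0$. ∎

**Lemma A.3.** Suppose that $q(\Omega)\le q(\mathcal A_G\Omega)$ on $\mathcal C$. Let $\Omega_0\in\mathcal C$ be nonzero and $G$-invariant, with range $U$, and let $f$ be the density of $\xi_{\Omega_0}$ on $U$. Let $\Delta$ be symmetric with range in $U$ and $\mathcal A_G\Delta=0$. Then, with $C=\{x\in U:s(x)\le q(\Omega_0)\}$,
$$\int_C(\nabla'\Delta\nabla)f=0,\qquad\int_C(\nabla'\Delta\nabla)^2f\ge0 .$$
If the hypothesis holds with equality throughout $\mathcal C$, the second integral is zero.

*Proof.* Let $\Omega_\delta=\Omega_0+\delta J$, $c_\delta=q(\Omega_\delta)$ and $H_\delta(\theta)=P(s(\xi_{\Omega_\delta+\theta\Delta})\le c_\delta)$. For small $|\theta|$, the matrix $\Omega_\delta+\theta\Delta$ lies in $\mathcal C$ by Lemma A.2, and its $G$-average is $\Omega_\delta$. Hence $H_\delta(\theta)\ge1-\alpha=H_\delta(0)$, with equality in the equality case.

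Let $f_\theta$ be the density of $\xi_{\Omega_0+\theta\Delta}$ on $U$. Then
$$H_\delta(\theta)=\int_Uf_\theta(x)\,P\big(s(x+\xi_{\delta J})\le c_\delta\big)\,dx .$$
The heat equation gives $\partial_\theta f_\theta=\frac12(\nabla'\Delta\nabla)f_\theta$. Therefore
$$\frac{d^jH_\delta}{d\theta^j}(0)=2^{-j}\int_U\big[(\nabla'\Delta\nabla)^jf\big](x)\,P\big(s(x+\xi_{\delta J})\le c_\delta\big)\,dx,\qquad j=1,2 .$$
This is zero for $j=1$. For $j=2$ it is nonnegative, and it is zero in the equality case. As $\delta\to0$, we have $c_\delta\to q(\Omega_0)$, so the probability in the integrand tends to $1\{x\in C\}$ for almost every $x\in U$. Dominated convergence completes the proof. ∎

**Lemma A.4.** Let $G$ be transitive, and suppose that it is not the translation group for any labeling of the periods by some $\mathbb F_2^r$. Then there is a nonzero invariant subspace $U\subseteq V$ that is orthogonal to every invariant line and satisfies $P_U\in\mathcal C$.

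*Proof.* If $v$ spans an invariant line, then $Rv=\pm v$ for all $R\in G$. By transitivity, $|v_t|$ is constant in $t$. Each invariant line thus contains exactly one $\chi\in\{-1,1\}^T$ with $\chi(1)=1$. Under coordinatewise multiplication, these vectors form a group isomorphic to $\mathbb F_2^r$ for some $r\ge0$. Every member other than $\mathbf 1$ is sent to its negative by some $R\in G$, and so its coordinates sum to zero.

Choose generators $\chi^1,\dots,\chi^r$, and define $\ell(t)\in\mathbb F_2^r$ by $\chi^j(t)=(-1)^{\ell_j(t)}$. For each $x\in\mathbb F_2^r$,
$$\#\ell^{-1}(x)=2^{-r}\sum_{a\in\mathbb F_2^r}(-1)^{a\cdot x}\sum_t(-1)^{a\cdot\ell(t)}=T/2^r\equiv m .$$
Moreover, each $\pi$ in $G$ satisfies $\ell(\pi(t))=\ell(t)+g_\pi$ for some $g_\pi$. If $m=1$, then $G$ consists of translations and, being transitive, contains all of them. This case is excluded, so $m\ge2$.

Let $U$ be the space of vectors that sum to zero on each fiber of $\ell$. It is nonzero and invariant. It is orthogonal to each $\chi$, because $\chi$ is constant on fibers. Finally, form a set $A$ by picking one period from each fiber, uniformly and independently, and put $\eta=2\cdot1_A-\mathbf 1$. Then $J\eta=2(1_A-\mathbf 1/m)$ and $E[J\eta\eta'J]=(4/m)P_U$. Hence $P_U\in\mathcal C$. ∎

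**Lemma A.5.** Let a finite group $G$ act orthogonally on a Euclidean space $U$ with no invariant line. Then $|v|^4$ is a finite sum of squares of quadratic forms whose $G$-averages are zero.

*Proof.* Let $\mathcal K$ be the convex cone of such sums. Decompose $U$ into mutually orthogonal irreducible subspaces. Let $W$ and $\tilde W$ be two of them, possibly equal, and let $x$ and $y$ be the projections of $v$ onto them. It suffices to show that $|x|^2|y|^2\in\mathcal K$. By hypothesis, $d=\dim W\ge2$.

Let $\mathcal E$ be the space of linear maps $\tilde W\to W$ that commute with $G$, and let $e=\dim\mathcal E$. Averaging over $G$ is the orthogonal projection onto $\mathcal E$. So the form $v\mapsto x'By$ has average zero whenever $B\perp\mathcal E$. If $e=0$, summing the squares of these forms over an orthonormal basis of all maps gives $|x|^2|y|^2$, as required.

Suppose $e\ge1$, so that $\dim\tilde W=d$. For $Q\in\mathcal E$, the map $Q'Q$ is symmetric and commutes with $G$, so it is scalar by irreducibility. Hence $\mathcal E$ has an orthonormal basis $Q_1/\sqrt d,\dots,Q_e/\sqrt d$ in which each $Q_l$ is an isometry. Put $\Psi=\sum_l(x'Q_ly)^2$. Summing $(x'By)^2$ over an orthonormal basis of $\mathcal E^\perp$ gives
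$$|x|^2|y|^2-\Psi/d\ \in\ \mathcal K. \tag{A.3}$$

Next, let $S$ be symmetric and traceless on $W$. Its $G$-average is scalar and traceless, hence zero. So the form $x'SQ_ly$ has average zero. Summing its square over an orthonormal basis of such $S$ gives
$$\tfrac12|x|^2|y|^2+\big(\tfrac12-\tfrac1d\big)(x'Q_ly)^2 .$$
Summing over $l$,
$$\frac e2|x|^2|y|^2+\frac{d-2}{2d}\Psi\ \in\ \mathcal K. \tag{A.4}$$
Adding $(d-2)/2$ times (A.3) to (A.4) shows that $\frac12(e+d-2)|x|^2|y|^2\in\mathcal K$. Since $e+d-2\ge1$, we are done. ∎

**Lemma A.6.** Let $C$ be a symmetric convex body, in any dimension, with $\gamma(C)=1-\alpha\ge0.95$. Then $\int_C(\nabla'\nabla)^2\varphi<0$.

*Proof.* The function $\Gamma(\lambda)=\gamma(\lambda C)$ is smooth on $(0,\infty)$. The $N(0,vI)$ probability of $C$ is $\Gamma(v^{-1/2})$. Differentiating twice at $v=1$ and using the heat equation,
$$\int_C(\nabla'\nabla)^2\varphi=\Gamma''(1)+3\Gamma'(1).$$
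Write $\Gamma=\Phi\circ w$, so that $w(1)=z_{1-\alpha}$. At $\lambda=1$,
$$\Gamma''+3\Gamma'=\varphi(w)\big[w''+w'(3-ww')\big]. \tag{A.5}$$
Ehrhard's inequality says that $w$ is concave, so $w''\le0$.

We bound $w'$ through the inradius of $C$, a device used by Latała and Oleszkiewicz (1999). Every symmetric slab containing $C$ has probability at least $1-\alpha$, and so has half-width at least $z_{1-\alpha/2}$. Hence $C$ contains the centered ball of that radius. By convexity, $(1+\varepsilon)C$ contains the $\varepsilon z_{1-\alpha/2}$-neighborhood of $C$. The isoperimetric inequality then gives $w'(1)\ge z_{1-\alpha/2}$. Therefore
$$w(1)\,w'(1)\ \ge\ z_{1-\alpha}\,z_{1-\alpha/2}\ >\ 1.64\times1.95\ >\ 3,$$
and (A.5) is negative. ∎
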